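# Influence Maximization from Logarithmically Many Simulations with Independent Triggering Sets or Hidden Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulations of an unknown diffusion on $n$ nodes are needed to find $k$ seeds whose $\tau$-step influence is within a factor $1-\varepsilon$ of optimal. For independent cascade models, linear threshold models and their mixtures, Sadeh, Cohen and Kaplan proved a bound proportional to $k\tau\varepsilon^{-2}\log n$. We remove both $k$ and $\tau$. First, for triggering models, we determine the sample complexity up to a constant factor: it is $\Theta(\varepsilon^{-2}\log n\cdot\log(e\min\{k,1/\varepsilon\}))$ for $k\le\sqrt n$. Second, for mixtures of triggering models with weights at least $p$, we show that $(\varepsilon p)^{-O(1)}\log n$ simulations suffice, although the learner never sees which component produced a simulation. The only previous method that avoids $\tau$ is known to fail on such mixtures. Both results rest on a concentration inequality for products of empirical distributions.

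## 1 Introduction

Influence maximization [4] asks for $k$ seed nodes that activate as much of a network as possible. When the diffusion model is unknown, the seeds must be learned from *simulations*, which are independent samples of the live-edge graph. Sadeh, Cohen and Kaplan [7] posed the question of how many simulations a $(1-\varepsilon)$-optimal seed set requires.

Two methods are available. One evaluates seed sets on each simulation separately. It tolerates mixtures of models, but its variance grows with the number of steps $\tau$ [7]. The other recombines pieces of different simulations and runs reverse sampling [1]. It avoids $\tau$ when nodes are independent, but already returns a wrong maximizer on a mixture of two independent cascade models [7, Section 2]. Both pay a factor $k$ for a union bound over seed sets. For mixtures, the resulting factor $k\tau$ can be of order $n^2$.

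**Our Contributions.** For triggering models, we prove matching upper and lower bounds (Theorem 1). The budget enters only through $\log\min\{k,1/\varepsilon\}$, and this factor is necessary. For hidden mixtures, we prove a bound that depends on neither $k$ nor $\tau$ and has the optimal dependence on $n$ (Theorem 2). It requires no separation between the components and does not try to recover them.

*Table 1. Simulations needed for a $(1-\varepsilon)$-optimal seed set at constant confidence.*

| Model | Source | Simulations |
|---|---|---|
| Any live-edge model | Averaging [4, 7] | $O(kn\varepsilon^{-2}\log n)$ |
| Triggering | Median of averages [7] | $O(k\tau\varepsilon^{-2}\log n)$ |
| Triggering | Reverse sampling [1, 7] | $O(k\varepsilon^{-2}\log n)$ |
| Triggering | **Theorem 1** | $\Theta(\varepsilon^{-2}\log n\,\log(e\min\{k,1/\varepsilon\}))$ |
| Mixture | Median of averages [7] | $O(k\tau p^{-1}\varepsilon^{-2}\log n)$ |
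| Mixture | **Theorem 2** | $(\varepsilon p)^{-O(1)}\log n$ |

**Related Work.** The closest work is [7]. Spaeh et al. [9] also bound the number of simulations for independent cascades in terms of $\tau$. For a known model, Guo et al. [3] stop reverse searches at seeds chosen in advance. Zhang [11] uses prescribed seeds to remove $k$ from the running time of $(1-1/e-\varepsilon)$-approximation. We use such seeds to control generalization, and select them with the stable lotteries of Cheng et al. [2].

Lemma 1 is the inequality of Schramm and Steif [8], written for general product spaces. Liu et al. [5] weight parameter errors by variance and triggering probability, obtaining a smoothness bound for cascades on acyclic graphs that grows with the longest path. The degree-one case of Lemma 1 is an analogue for reverse searches without that growth. Livnat et al. [6] bound the variance of a function of empirical marginals by its degree-one weight, whereas we need exponential tails. Our consistency check for mixtures is related to resilience in robust statistics [10].

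## 2 Problem Settings

Let $V=[n]$. A *live-edge graph* is a tuple $Y=(Y_v)_{v\in V}$, where $Y_v\subseteq V\setminus\{v\}$ lists the live in-neighbors of $v$. Fix a step limit $\tau$, where $\tau=n$ means unrestricted diffusion. Let $R_S(Y)$ be the fraction of nodes reachable from $S$ in at most $\tau$ steps. For a law $P$ of $Y$, define
$$\sigma(S;P)=\mathbb E_P R_S(Y),\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma(S;P).$$
The function $\sigma(\cdot;P)$ is monotone and submodular. In particular, for each $j\le k$ some $j$-set has value at least $(j/k)\mathrm{OPT}$.

A *triggering model* [4] is a product law $P=\bigotimes_vP_v$. A *$p$-mixture* is a law $\sum_j\alpha_jP^j$ in which every $P^j$ is a triggering model and every $\alpha_j\ge p$. The learner knows $k,\tau,p$ and receives independent samples of $Y$. It *succeeds* if it returns at most $k$ nodes of value at least $(1-\varepsilon)\mathrm{OPT}$.

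The *recombined model* of a sample is $\hat P=\bigotimes_v\hat P_v$, where $\hat P_v$ is the empirical law of $Y_v$.

A *search* picks a uniform root and lists, in breadth-first order, the nodes within $\tau$ backward steps of it. Call this list $\mathcal L$. Then $\sigma(S;P)=\Pr(\mathcal L\text{ meets }S)$. The next entry of $\mathcal L$, or the fact that $\mathcal L$ has ended, is determined by the root and the sets $Y_v$ of the earlier entries. The *$A$-prefix* of a list is its longest initial segment avoiding $A$.

Throughout, $\lesssim$ hides absolute constants, and
$$\ell=\log(2n/\delta),\qquad L=\log(e\min\{k,1/\varepsilon\}).$$
For the upper bounds, we assume that $\varepsilon$ is below a small absolute constant. We prove loss $O(\varepsilon)\mathrm{OPT}$ with failure probability $O(\delta)$, which suffices after rescaling.

## 3 Algorithm and Analysis for Triggering Models

### 3.1 Tests and Their Triggering Probabilities

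A *test* is a randomized decision tree that reads coordinates $Y_v$ one at a time and outputs $\psi\in[-1,1]$. Under a product law $Q$, let $f(Q)=\mathbb E_Q\psi$ be its value and $r_v(Q)$ the probability that it reads $Y_v$. The value is affine in each $Q_v$. Let $g_v(y)$ be the change in $f$ when $Q_v$ is replaced by the point mass at $y$, and set
$$W_f(Q)=\sum_v\mathbb E_Q\,g_v(Y_v)^2 .$$

**Lemma 1.** We have $|g_v|\le2r_v(Q)$. If $\mathbb E[\psi\mid Y]=\sum_{I\subseteq V}\psi_I$ is the orthogonal (Efron–Stein) decomposition under $Q$, then for every $d\ge1$,
$$\sum_{|I|=d}\|\psi_I\|_2^2\le d\,\max_vr_v(Q)\;\mathbb E\psi^2 .$$
For $d=1$, the left side is $W_f(Q)$.

**Remark 1 (Why $\tau$ disappears).** A search reads $v$ with probability $\sigma(\{v\};Q)$, however long the search is. Stopping it at a few random nodes lowers this probability further, as the next lemma shows.

**Lemma 2 (Stable lottery, cf. [2]).** Consider a random list of distinct nodes and an integer $q\ge1$. Let $c_q$ be the largest probability that the list meets a fixed set of at most $q$ nodes. There is a distribution $z$ on $V$ such that, if $A$ consists of $q-1$ independent draws from $z$, every node lies in the $A$-prefix with probability at most $c_q/q$.

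### 3.2 Algorithm and Sample Complexity

> **Algorithm 1.** Input: $2N$ simulations, where $N=\lceil c_0\varepsilon^{-2}L\ell\rceil$ for a large constant $c_0$.
>
> 1. Let $\hat P'$ and $\hat P$ be the recombined models of the two halves.
> 2. If $\varepsilon k<2L$, set the *core* $C=\emptyset$. Otherwise let $q=\lfloor\varepsilon k/L\rfloor$, and take $z$ from Lemma 2 for the search under $\hat P'$. Call a search *long* if $z(\mathcal L)>1/q$. Its *head* is then its shortest initial segment of $z$-weight above $1/q$. Build $C$ by $\lfloor\varepsilon k\rfloor$ greedy steps on the objective $\Pr_{\hat P'}(\mathcal L\text{ is long and its head meets }C)$.
> 3. Return a maximizer of $\sigma(S;\hat P)$ over $S\supseteq C$ with $|S|=k$.

Call $S$ *saturated* if $\sigma(S\cup\{v\};\hat P)-\sigma(S;\hat P)\le2\sigma(S;\hat P)/k$ for every $v$.

**Proposition 1.** With probability $1-O(\delta)$, every $S\supseteq C$ with $|S|\le k$ satisfies
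$$|\sigma(S;\hat P)-\sigma(S;P)|\lesssim\sqrt\varepsilon\,\mathrm{OPT}.$$
If $S$ is also saturated, the error is $\lesssim\varepsilon\,\mathrm{OPT}$.

**Theorem 1.** For triggering models:

1. For all $k$ and $\tau$, $O(\varepsilon^{-2}L\log(n/\delta))$ simulations suffice to succeed with probability $1-\delta$.
2. Let $n$ and $1/\varepsilon$ exceed an absolute constant, let $k\le\sqrt n$, and let $\tau\ge1+\log_2k$. Any learner that succeeds with probability $7/8$ on every triggering model needs $\Omega(\varepsilon^{-2}L\log n)$ simulations.

*Proof ideas.* We connect $P$ to $\hat P$ by deleting observations from a very large sample, one at a time. Along this path the value of every test is a martingale whose variance is governed by $W_f$. Once searches stop at the core, a saturated set has $W_f\lesssim L\,\mathrm{OPT}^2/k$ along the whole path. The factor $1/k$ pays for the union bound over seed sets. The lower bound places independent testing problems on $\Theta(L)$ levels of a tree. Full proofs are in Appendices A–C.

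## 4 Algorithm and Analysis for Hidden Mixtures

Let $m=\lfloor1/p\rfloor$. By guessing the component of every simulation, we can produce a list of seed sets that contains a good one. The difficulty is to evaluate them. Averaging costs a factor $\tau$, and recombination under a wrong guess can be badly biased.

We therefore recombine only slightly. Fix $S$ and a small $\gamma$. For a graph $Y$ and a product law $Q$, define
$$e_Q(Y)=\sigma\Big(S;\ \bigotimes_v\big((1-\gamma)\delta_{Y_v}+\gamma Q_v\big)\Big),$$
where $\delta_y$ is the point mass at $y$.

> **Algorithm 2.** Input: a set $S$, parameters $\rho,\xi>0$, an integer $K$, and simulations $Y^1,\dots,Y^N$, where $N=\lceil\xi^{-9}\rceil K$.
>
> 1. Set $\gamma=\xi^3$ and $\Lambda=\xi^{-7}\rho$. A *pool* is a set $G\subseteq[N]$ of size $K$. Let $\hat P_G$ be its recombined model, and let $\bar e_G=\min\{e_{\hat P_G},\Lambda\}$.
> 2. Find a partition of $[N]$ into at most $m$ classes such that, for every class $D$ and all pools $G,G'\subseteq D$,
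> $$\sum_{i\in D}|\bar e_G(Y^i)-\bar e_{G'}(Y^i)|\le c_1\xi\rho N .$$
> Here $c_1$ is a large constant. Return $0$ if no such partition exists.
> 3. Choose a pool $G_D$ in each class with $|D|\ge K$. Return $\frac1N\sum_{D:|D|\ge K}\sum_{i\in D}\bar e_{G_D}(Y^i)$.

**Proposition 2.** Suppose that $S$ and all singletons have value at most $\rho$ in every component. Let $\xi$ be below a small absolute constant, and let $K\ge\xi^{-8}+4\log(4n)$. With probability at least $1-3e^{-K}$, Algorithm 2 returns $\sigma(S;P)$ up to error $O(m^2\xi\rho)$.

**Theorem 2.** For $p$-mixtures and all $k$ and $\tau$, $(\varepsilon p)^{-O(1)}\log(n/\delta)$ simulations suffice to succeed with probability $1-\delta$.

**Remark 2 (Discussion of the bound).** The factor $\log n$ is necessary by Theorem 1. Dependence on $p$ is also necessary, as shown in [7] by a star whose edges are either all live or all dead. We have not optimized the exponent.

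*Proof ideas.* Resampling a $\gamma$-fraction of the nodes from the correct component preserves the mean and makes the variance independent of $\tau$. A search consults the pool at only a $\gamma$-fraction of its nodes. This gives concentration strong enough to hold for *all* pools within a component, so the true partition passes Step 2. Any other partition that passes is equally useful, because most simulations share their class with a full pool from their own component. See Appendix D.

## 5 Applications

**Independent cascade and linear threshold models.** Both are triggering models [4]. Theorem 1 applies to them on arbitrary directed graphs, with no lower bound on edge probabilities. In a linear threshold model, $\hat P$ is again a linear threshold model and has at most $N$ in-edges per node. Thus Algorithm 1 reduces the problem to a network with $O(n\varepsilon^{-2}L\ell)$ edges and at most $\varepsilon k$ prescribed seeds.

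**Unobserved regimes.** Suppose that each cascade follows one of several models, depending on an unrecorded topic or season. Theorem 2 applies when every regime has probability at least $p$. The regimes may use different graphs and different diffusion rules.

## 6 Conclusion and Future Direction

For fixed accuracy and mixture weights, influence maximization in mixtures of triggering models needs only $O(\log n)$ simulations. For a single triggering model, we identified the sample complexity up to constants. These bounds count simulations and do not address running time. Three questions remain: the optimal dependence on $\varepsilon$ and $p$ for mixtures, whether the factor $L$ is needed for independent cascades, and whether the results extend to the submodular threshold models also covered in [7].

## References

[1] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

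[2] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC 2019.

[3] Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. SIGMOD 2020.

[4] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[5] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS 2022.

[6] A. Livnat, C. Papadimitriou, A. Rubinstein, G. Valiant, A. Wan. Satisfiability and evolution. FOCS 2014.

[7] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS 2020. arXiv:1907.13301.

[8] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. Annals of Mathematics 171, 2010.

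[9] F. Spaeh, T. Haris, A. Ene, H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[10] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS 2018.

[11] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

# Appendix

Appendix A develops the concentration tools. Appendices B and C prove the two parts of Theorem 1, and Appendix D proves Theorem 2.

## A Concentration for Recombined Models

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Whether $v$ is read does not depend on $Y_v$. When $v$ is not read, $\psi$ does not depend on $Y_v$ either. Hence $|g_v|\le2r_v$.

Let $H=\sum_{|I|=d}\psi_I$. Let $\mathcal T$ be the transcript, including the test's own randomness, and let $J$ be the set of coordinates read. Then
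$$\|H\|_2^2=\mathbb E[\psi H]=\mathbb E\big[\psi\,\mathbb E[H\mid\mathcal T]\big].\tag{1}$$
Given $\mathcal T$, the unread coordinates keep their product law. The terms with $I\cap J=\emptyset$ keep pure degree $d$, and all other terms have lower degree. So $\operatorname{Var}(H\mid\mathcal T)\ge\sum_{|I|=d,\ I\cap J=\emptyset}\|\psi_I\|_2^2$. Therefore
$$\mathbb E\big[\mathbb E[H\mid\mathcal T]^2\big]\le\sum_{|I|=d}\Pr(I\cap J\ne\emptyset)\|\psi_I\|_2^2\le d\max_vr_v\,\|H\|_2^2 .$$
Now apply Cauchy–Schwarz to (1). ∎

*Proof of Lemma 2.* Write $\mathcal L_{\le v}$ for the list up to and including $v$. The probability in question is
$$\phi_v(z)=\mathbb E\big[\mathbf 1\{v\in\mathcal L\}(1-z(\mathcal L_{\le v}))^{q-1}\big],$$
which is convex and continuous in $z$. For every distribution $\pi$ on $V$,
$$\sum_v\pi_v\phi_v(\pi)\le\mathbb E\int_0^{\pi(\mathcal L)}(1-a)^{q-1}\,da=\frac{\mathbb E[1-(1-\pi(\mathcal L))^q]}q\le\frac{c_q}q .$$
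The minimax theorem for $\sum_v\pi_v\phi_v(z)$ gives the claim. ∎

### A.2 A Martingale Path from $P$ to $\hat P$

We use two standard bounds. Each follows from Ville's inequality for an exponential supermartingale.

**(M1)** Let $\Delta_t$ be martingale differences with $|\Delta_t|\le B$ and conditional variances $V_t$. Fix $0<\theta\le1/B$. With probability at least $1-2e^{-x}$, every partial sum satisfies $|\sum\Delta_t|\le\theta\sum V_t+x/\theta$.

**(M2)** Let $D_t\in[0,B]$ be adapted. With probability at least $1-e^{-x}$, we have $\sum D_t\le2\sum\mathbb E[D_t\mid\text{past}]+Bx$.

**Lemma 3.** Let $\hat P$ be the recombined model of $N\ge4\log(4n)$ simulations of a triggering model $P$, and let $\zeta>0$. There are random product laws $Q_0,\dots,Q_T$ and constants $h_t\ge0$ with $\sum_th_t\le4/N$ such that:

1. $\sum_v\mathrm{TV}(Q_{0,v},P_v)\le\zeta$ with probability at least $1-\zeta$.
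2. $\Pr(\hat P\in E)\le2\Pr(Q_T\in E)$ for every set $E$.
3. For every test $f$ determined by the past, $f(Q_{t+1})-f(Q_t)$ has conditional mean zero and conditional variance at most $h_tW_f(Q_t)$. Each step changes at most one node $v$, and then $|f(Q_{t+1})-f(Q_t)|\le2r_v(Q_t)/N$.

*Proof.* Give each node $v$ a collection of $2^JN$ independent draws from $P_v$. Let $Q_t$ be the product of the empirical laws of the current collections. Item 1 holds for large $J$.

Run phases $j=J-1,\dots,0$. Phase $j$ has target $M_j=2^jN$ and lasts $2nM_j$ steps. Each step picks a uniform node. If that node holds more than $M_j$ draws, a uniformly chosen draw is deleted.

Deleting $y$ from a collection of size $M$ at $v$ changes $f$ by $-g_v(y)/(M-1)$, and $M-1\ge M_j$. Together with Lemma 1, this gives item 3 with $h_t=1/(nM_j^2)$. Thus $\sum_th_t=\sum_j2/M_j\le4/N$.

By a Chernoff bound, every node is picked at least $M_j$ times in every phase $j$, except with probability $\sum_jne^{-M_j/4}\le1/2$. On that event each node ends with $N$ draws. The deleted positions are independent of the values, so $Q_T$ then has the law of $\hat P$. This gives item 2. ∎

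By item 2, a statement about $Q_T$ transfers to $\hat P$ with twice the failure probability. We therefore identify the two, and always take $\zeta$ negligibly small.

Let $A$ be a random set, independent of the graph and the root. An *$A$-test* draws $A$, reads exactly the $A$-prefix of a search, and outputs $0$ or $1$. It also learns which node, if any, ends the prefix. All $A$-tests read $v$ with the same probability $r_v(A;Q)$, which is itself the value of an $A$-test.

**Lemma 4.** Suppose that $r_v(A;P)\le\rho$ for all $v$ and that $N\ge256\ell$. Fix $w>0$ and a finite family $\mathcal F$ of $A$-tests. Put $x=\ell+\log|\mathcal F|$ and $\mathcal Q=\{P,Q_0,\dots,Q_T\}$. With probability $1-O(\delta)$:

(a) $r_v(A;Q)\le4\rho$ for all $v$ and all $Q\in\mathcal Q$.

(b) $f(Q)\le2f(Q')+O(\rho x/N)$ for all $f\in\mathcal F$ and all $Q,Q'\in\mathcal Q$.

(c) Every $f\in\mathcal F$ with $\max_tW_f(Q_t)\le w$ satisfies $|f(Q_T)-f(P)|\lesssim\sqrt{wx/N}+\rho x/N$.

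*Proof.* Stop the path when some $r_v(A;Q_t)$ first exceeds $4\rho$. Before that time, an $A$-test has increments at most $8\rho/N$, and $W_f\le4\rho f$ by Lemma 1. Apply (M1) with $\theta=N/(64\rho)$. Up to and including the stopping time,
$$|f(Q_t)-f(Q_0)|\le\tfrac14\max_sf(Q_s)+64\rho x/N .$$
Hence
$$\max_sf(Q_s)\le2\min_sf(Q_s)+256\rho x/N.\tag{2}$$

Use (2) for the $n$ tests $r_v(A;\cdot)$, with $\ell$ in place of $x$. They start below $3\rho/2$, so they never exceed $4\rho$. The path is therefore never stopped, which proves (a). A union bound of (2) over $\mathcal F$ proves (b). For (c), apply (M1) to every $f\in\mathcal F$ with $\theta=\min\{\sqrt{xN/w},\,N/(8\rho)\}$. ∎

## B Upper Bound for Triggering Models (Proofs Related to Theorem 1)

Let $b=\lceil\varepsilon k\rceil$, so that $\log(ek/b)\le L$.

### B.1 The Core

For the core $C$ of Algorithm 1, define $\beta(U;Q)=\Pr_Q(\text{the }C\text{-prefix meets }U)$.

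**Lemma 5.** With probability $1-O(\delta)$ over the first half of the sample, there is a random set $A\supseteq C$ such that
$$\max_vr_v(A;P)\lesssim L\,\mathrm{OPT}/b,\qquad\mathbb E_A\,\beta(A;P)\lesssim\varepsilon\,\mathrm{OPT}.$$

*Proof.* If $\varepsilon k<2L$, take $A=\emptyset$. Then $r_v\le\mathrm{OPT}$ and $b\lesssim L$. Otherwise $L=\log(e/\varepsilon)$ and $\varepsilon k/(2L)\le q\le\varepsilon k/L$.

*Step 1: the empirical model.* Let $\hat c=\max_{|U|\le q}\sigma(U;\hat P')$. Call an entry $v$ of a search *light* if $z(\mathcal L_{\le v})\le1/q$. Since $(1-1/q)^{q-1}\ge1/e$, Lemma 2 shows that each node is a light entry with probability at most $e\hat c/q$.

A long search meets $q$ independent draws from $z$ with probability at least $1/2$. So long searches have total probability at most $2\hat c$. Each head has weight above $1/q$, so each greedy step covers at least a $1/q$ fraction of the uncovered mass. There are at least $q(L-1)$ steps, which leave mass at most $2\varepsilon\hat c$.

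For every other search, all entries of the $C$-prefix are light. Thus
$$\beta(U;\hat P')\le(e|U|/q+2\varepsilon)\,\hat c\quad\text{for all }U.\tag{3}$$

*Step 2: the true model.* Let $a=\lceil\varepsilon q\rceil$. Lemma 2, applied under $P$ with parameter $a$, gives a random set $A_0$ with $|A_0|<a$ and $r_v(A_0;P)\le\mathrm{OPT}/a$. Apply Lemma 4 to the $A_0$-tests
$$\mathbf 1\{\mathcal L\text{ meets }U\cup A_0\},\qquad\mathbf 1\{\text{the }C'\text{-prefix meets }U\cup A_0\},$$
where $U$ and $C'$ range over all sets of size at most $\varepsilon k$. Here $x\lesssim\varepsilon k\ell$, so the additive term in (b) is $\lesssim\varepsilon^2q\,\mathrm{OPT}/a\le\varepsilon\,\mathrm{OPT}$.

The first family gives $\hat c\lesssim\mathrm{OPT}$. The second family with $C'=C$, together with (3), gives for all $|U|\le a$
$$\beta(U;P)\le2\,\mathbb E\,\beta(U\cup A_0;\hat P')+O(\varepsilon\,\mathrm{OPT})\lesssim a\,\mathrm{OPT}/q.\tag{4}$$

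*Step 3: completing the core.* Apply Lemma 2 with parameter $a$ to the $C$-prefix under $P$. Let $A$ be $C$ together with the resulting $a-1$ draws. By (4), $r_v(A;P)\lesssim\mathrm{OPT}/q\lesssim L\,\mathrm{OPT}/b$. If $a=1$, then $\beta(A;P)=0$. Otherwise $a\le2\varepsilon q$, and (4) gives $\beta(A;P)=\beta(A\setminus C;P)\lesssim\varepsilon\,\mathrm{OPT}$. ∎

### B.2 A Variance Bound for Sets with Small Marginal Gains

For a random set $A$, write $F_U(Q)=\Pr_Q(\mathcal L\text{ meets }U\cup A)$. This is the value of an $A$-test.

**Lemma 6.** Let $Q$ be a product law and let $|S|\le k$. Suppose that

- $r_v(A;Q)\le\rho$ for all $v$,
- $F_U(Q)\le B$ whenever $|U|\le k$, and
- $F_{S\cup U}(Q)-F_S(Q)\le Bb/k$ whenever $|U|\le b$.

Then $W_{F_S}(Q)\lesssim\frac Bk\big(B\log(ek/b)+b\rho\big)$.

*Proof.* Let $\psi$ be the output of the test $F_S$, and assume that $W=W_{F_S}(Q)>0$. Define a distribution on $V$ by $\pi_v=\mathbb Eg_v^2/W$. Let $v_1,v_2,\dots$ be the $A$-prefix. Put $u_i=\pi(\{v_1,\dots,v_i\})$, and let $u$ be the $\pi$-weight of the whole prefix. By (1) with $d=1$,
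$$W=\mathbb E[\psi Z],\qquad Z=\sum_ig_{v_i}(Y_{v_i}).$$
The terms of $Z$ are martingale differences with conditional variances $W\pi_{v_i}$, and $u_i$ is known before $Y_{v_i}$ is read. Write $Z=Z'+Z''$, where $Z'$ collects the terms with $u_i\le1/k$. Both parts have mean zero.

Given the prefix, $j$ independent draws from $\pi$ meet it with probability $1-(1-u)^j\ge\frac12\min\{1,ju\}$. Taking $j=k$ and $j=b$, the hypotheses give
$$\mathbb E\min\{u,1/k\}\le2B/k,\qquad\mathbb E\big[(1-\psi)\min\{u,1/b\}\big]\le2B/k.\tag{5}$$
In particular, $\Pr(u>1/k)\le2B$. Also $\mathbb Eu=\sum_v\pi_vr_v\le\rho$.

By (5), $\mathbb EZ'^2\le2WB/k$. Hence $\mathbb E[\psi Z']\le B\sqrt{2W/k}$.

For $Z''$, let $\varphi(a)=1/\min\{\max\{a,1/k\},1/b\}$. The weights $\varphi(u_i)$ are predictable and nonincreasing. Expanding the square one term at a time gives
$$\mathbb E[\varphi(u)Z''^2]\le W\,\mathbb E\sum_{i:\,u_i>1/k}\pi_{v_i}\varphi(u_i)\le W\,\mathbb E\Big[\mathbf 1\{u>1/k\}\int_0^u\varphi\Big].$$
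Since $\int_0^u\varphi\le\log(ek/b)+bu$, this is at most $W(2B\log(ek/b)+b\rho)$.

When $Z''\ne0$, we have $1/\varphi(u)=\min\{u,1/b\}$. So Cauchy–Schwarz and (5) give
$$\mathbb E[\psi Z'']=-\mathbb E[(1-\psi)Z'']\le\sqrt{(2B/k)\,W\,\big(2B\log(ek/b)+b\rho\big)}.$$
Add the two bounds and divide by $\sqrt W$. ∎

### B.3 Proof of Proposition 1

Condition on the first half of the sample. Take $A$ from Lemma 5, with $\rho=\Theta(L\,\mathrm{OPT}/b)$. For $S\supseteq C$ and every $Q$,
$$0\le F_S(Q)-\sigma(S;Q)\le\mathbb E_A\,\beta(A;Q).\tag{6}$$
Indeed, a search that misses $S$ equals its own $C$-prefix. In particular, $F_U(P)\lesssim\mathrm{OPT}$ for $|U|\le k$.

Apply Lemma 4 to the second half with the following $A$-tests:

- $\mathbb E_A\,\beta(A;\cdot)$,
- $F_U$ for $|U|\le k$, and
- $F_{S\cup U}-F_S=\Pr(\mathcal L\text{ meets }U\text{ and misses }S\cup A)$ for $|S|\le k$ and $|U|\le b$.

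Here $x\lesssim k\ell$, so $\rho x/N\lesssim\varepsilon\,\mathrm{OPT}$. By (b), along the whole path the right side of (6) is $\lesssim\varepsilon\,\mathrm{OPT}$, and $F_U\lesssim\mathrm{OPT}$ for $|U|\le k$.

Lemma 1 and (a) now give $W_{F_S}\lesssim\rho\,\mathrm{OPT}$ along the path. By (c), $|F_S(\hat P)-F_S(P)|\lesssim\sqrt\varepsilon\,\mathrm{OPT}$. With (6), this proves the first claim.

Now let $S$ be saturated and $|U|\le b$. By submodularity,
$$F_{S\cup U}(\hat P)-F_S(\hat P)\le\sigma(S\cup U;\hat P)-\sigma(S;\hat P)\lesssim b\,\mathrm{OPT}/k .$$
Since $\varepsilon\le b/k$, part (b) extends this bound from the endpoint to the whole path. Lemma 6 with $B=\Theta(\mathrm{OPT})$ then gives $W_{F_S}\lesssim L\,\mathrm{OPT}^2/k$ along the path. A second application of (c) yields
$$|F_S(\hat P)-F_S(P)|\lesssim\mathrm{OPT}\sqrt{L\ell/N}+\varepsilon\,\mathrm{OPT}\lesssim\varepsilon\,\mathrm{OPT}.$$
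With (6), this proves the second claim. ∎

### B.4 Proof of Theorem 1, Part 1

Write $\hat\sigma=\sigma(\cdot;\hat P)$, and let $S$ be the output. Since $|S\setminus C|\ge k/2$, some $u\in S\setminus C$ satisfies $\hat\sigma(S)-\hat\sigma(S-u)\le2\hat\sigma(S)/k$. For $v\notin S$, submodularity and optimality give
$$\hat\sigma(S+v)-\hat\sigma(S)\le\hat\sigma(S-u+v)-\hat\sigma(S-u)\le\hat\sigma(S)-\hat\sigma(S-u).$$
Thus $S$ is saturated.

Fix a set $S'$ of size $k-\lfloor\varepsilon k\rfloor$ with $\sigma(S';P)\ge(1-\varepsilon)\mathrm{OPT}$. Apply Lemma 4 to its test with $A=\emptyset$ and $\rho=\mathrm{OPT}$. Parts (a) and (b) and Lemma 1 give $W\lesssim\mathrm{OPT}^2$ along the path. So (c) gives $\hat\sigma(S')\ge(1-O(\varepsilon))\mathrm{OPT}$.

Finally, $\hat\sigma(S)\ge\hat\sigma(C\cup S')\ge\hat\sigma(S')$, and Proposition 1 completes the proof. ∎

## C Lower Bound (Proof of Theorem 1, Part 2)

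In this section values count nodes and are not divided by $n$. Let $\kappa$ be the largest power of two not exceeding $\max\{1,k-1\}$, so that $\kappa\ge k/2$. Set
$$d=\max\Big\{1,\Big\lfloor\tfrac12\log_2\min\{k,1/\varepsilon\}\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac{\log_2(\sqrt n/2)}d\Big\rfloor,\qquad\lambda=\frac{640\varepsilon}d .$$
The hypotheses give $d\gtrsim L$, $dh\gtrsim\log n$, $d\le\tau$ and $\lambda2^{d-1}\le1/2$.

**The models.** There are $k$ groups of *candidates*. Each of $\kappa$ *active* groups has one candidate for every vector $c\in\{\pm1\}^{d\times h}$. Each remaining group has a single candidate. Candidates have no in-edges. Every group also has two *leaves*, whose triggering set is always the group's full set of candidates.

The *hubs* form complete binary trees with levels $j=0,\dots,d-1$. Each active group has one level-$0$ hub, so a level-$j$ hub lies above $2^j$ active groups. The parent of each top hub is the candidate of one fixed inactive group. If $k=1$, the single hub has no parent. This uses at most $n/2+5k\le n$ nodes, and the remaining nodes are isolated.

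The model is indexed by signs $\omega_{g,j,i}$, where $g$ is an active group, $j$ a level and $i\in[h]$. With probability $1-2^{-j-2}$, the triggering set of a level-$j$ hub consists of its parent, or is empty if it has none. Otherwise the hub makes a *comparison*:

1. It picks a uniform group $g$ below it and a uniform $i\in[h]$.
2. It draws a sign $s$ with mean $\lambda2^j\omega_{g,j,i}$.
3. Its triggering set consists of the candidates $c$ of $g$ with $c_{j,i}=s$.

Each pair $(g,i)$ is picked with probability $p_j=4^{-j-1}/h$.

**Reduction to one candidate per group.** Call a seed set *canonical* if it consists of one candidate from each group. Adding a node to a canonical set gains at most $2$:

- A level-$j$ hub helps at most $2^{j+1}$ hubs, and only if a comparison occurs at or above it. That event has probability at most $2^{-j-1}$. For $k=1$, the gain is also at most $1$.
- A candidate gains at most $1+\sum_j2^{j+1}hp_j\le2$.
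- Any other node gains at most $1$.

Suppose that $|S|\le k$ and that $S$ has no candidate in $t$ groups. Form a canonical set $S'$ by keeping one candidate of $S$ in each represented group and filling the other groups arbitrarily. Then $|S\setminus S'|\le t$, so $\sigma(S\cup S')\le\sigma(S')+2t$. The $t$ new candidates activate themselves and $2t$ leaves, at most $t$ of which lie in $S$. So $\sigma(S\cup S')\ge\sigma(S)+2t$.

Hence $\sigma(S')\ge\sigma(S)$ for every $\omega$. We may therefore assume that the learner's output is canonical. It also follows that $\mathrm{OPT}\le5k$.

**Cost of a wrong sign.** A search from a hub climbs its tree until the first comparison. Let $M_j$ be the expected number of hubs whose search reaches a given level-$j$ hub. It does not depend on $\omega$, and $M_j\ge2^{j-1}$ because $\sum_j2^{-j-2}\le1/2$. A canonical set $(c^g)_g$ has value
$$\text{const}+\tfrac12\sum_{g,j,i}M_j\,p_j\,\lambda2^j\,\omega_{g,j,i}\,c^g_{j,i}.$$
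Each coordinate with $c^g_{j,i}\ne\omega_{g,j,i}$ therefore costs at least $\lambda/(8h)$.

**Testing.** We follow Assouad's method. Flipping one sign changes the law of a simulation by KL divergence at most $3p_j(\lambda2^j)^2=3\lambda^2/(4h)$. Suppose that $N\le h/(2\lambda^2)$. By Pinsker's inequality, the two laws of the sample are then within total variation $1/2$.

For uniform $\omega$, each of the $\kappa dh$ coordinates is thus wrong with probability at least $1/4$. So with probability at least $1/7$, more than an eighth of them are wrong. The loss then exceeds $\kappa d\lambda/64\ge5\varepsilon k\ge\varepsilon\,\mathrm{OPT}$. Success with probability $7/8$ therefore requires $N>h/(2\lambda^2)\gtrsim\varepsilon^{-2}L\log n$. ∎

## D Hidden Mixtures (Proofs Related to Theorem 2)

### D.1 Partial Resampling Within One Component

In this subsection $P$ is a triggering model and $Y\sim P$. For a product law $Q$, draw $Y'\sim Q$ independently. Form a graph $H$ by setting $H_v=Y'_v$ with probability $\gamma$ and $H_v=Y_v$ otherwise, independently over $v$. Its law $Q^\gamma$ is a product law. Define $e^U_Q(Y)=\mathbb E[R_U(H)\mid Y]$, so that $e_Q=e_Q^S$.

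For fixed $Y$, the map $Q\mapsto e_Q(Y)$ is the value of a test on the input $Y'$. This test reads $Y'_v$ with probability $\gamma e_Q^{\{v\}}(Y)$. Write $W^Y(Q)$ for its quantity $W_f(Q)$. Let $\mathcal U$ consist of $S$ and all singletons.

**Lemma 7.** Suppose that $\sigma(U;Q^\gamma)\le4\rho$ for all $U\in\mathcal U$. Then
$$\mathbb E_Y\,e^U_Q(Y)^2\lesssim\rho^2/\gamma^2\quad(U\in\mathcal U),\qquad\mathbb E_Y\,W^Y(Q)\lesssim\rho^2/\gamma^2.$$

*Proof.* Decompose $R_U=\sum_I\psi_I$ under $Q^\gamma$. Lemma 1, applied to the full search, gives $\sum_{|I|=d}\|\psi_I\|_2^2\le16d\rho^2$.

For a mean-zero function $\phi(H_v)$, consider the operators
$$\Gamma_v\phi=\mathbb E[\phi(H_v)\mid Y_v]=(1-\gamma)\big(\phi(Y_v)-\mathbb E_{P_v}\phi\big),$$
$$\Gamma'_v\phi=\mathbb E[\phi(H_v)\mid Y_v,Y'_v]-\Gamma_v\phi=\gamma\big(\phi(Y'_v)-\mathbb E_{Q_v}\phi\big).$$
Their outputs have mean zero, and their squared operator norms are at most $1-\gamma$ and $\gamma$, respectively.

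Conditioning on $Y$ applies $\Gamma_u$ in every coordinate $u$ of $\psi_I$. The resulting terms are orthogonal, so
$$\mathbb E(e_Q^U)^2\le16\rho^2+16\rho^2\sum_{d\ge1}d(1-\gamma)^d\lesssim\rho^2/\gamma^2 .$$

Next, $\mathbb E_YW^Y=\sum_v\|\mathbb E[R_S(H)\mid Y,Y'_v]-\mathbb E[R_S(H)\mid Y]\|_2^2$. The $v$-th difference keeps only the terms with $I\ni v$. It applies $\Gamma'_v$ at $v$ and $\Gamma_u$ at every other $u\in I$. These terms are again orthogonal, so
$$\mathbb E_YW^Y\le16\rho^2\gamma\sum_{d\ge1}d^2(1-\gamma)^{d-1}\lesssim\rho^2/\gamma^2.\qquad∎$$

**Lemma 8.** Suppose that $\sigma(U;P)\le\rho$ for all $U\in\mathcal U$. Let $\xi\le1/16$ and $\gamma=\xi^3$. Let $\hat P$ be the recombined model of $K\ge\xi^{-8}+4\log(4n)$ simulations. With probability $1-O(n)e^{-K/\xi}$,
$$\mathbb E_Y|e_{\hat P}(Y)-e_P(Y)|\lesssim\xi\rho .$$

*Proof.* Use the path of Lemma 3 with $N=K$. Stop it when $\sigma(U;Q_t^\gamma)$ first exceeds $4\rho$ for some $U\in\mathcal U$.

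*First-order terms.* Take $U\in\mathcal U$ and a function $s(Y)\in[-1,1]$. The map $Q\mapsto\mathbb E_Y[s(Y)e^U_Q(Y)]$ is the value of a test on $Y'$ that draws $Y$ as part of its own randomness. Before the stopping time, this test has $r_v\le4\gamma\rho$ and $\mathbb E\psi^2\le4\rho$. So $W\le16\gamma\rho^2$ by Lemma 1.

Consider a martingale whose $t$-th increment is the increment of such a test, chosen using the past. Its increments are at most $8\gamma\rho/K$, and its total conditional variance is at most $64\gamma\rho^2/K$. Apply (M1) with $x=K/\xi$ and $\theta=K/(8\xi^2\rho)$. With probability at least $1-2e^{-K/\xi}$,
$$\text{all its partial sums have absolute value at most }16\xi\rho.\tag{7}$$
Taking $s\equiv1$ for each $U\in\mathcal U$ shows that the path is never stopped.

*Second-order terms.* Let $D_t=\mathbb E_Y\big[(e_{Q_{t+1}}(Y)-e_{Q_t}(Y))^2\big]$. By Lemmas 3 and 7, its conditional mean is $\lesssim h_t\rho^2/\gamma^2$. If step $t$ changes node $v$, the same lemmas give
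$$D_t\le\mathbb E_Y\big[(2\gamma e^{\{v\}}_{Q_t}(Y)/K)^2\big]\lesssim\rho^2/K^2 .$$
By (M2), with probability at least $1-e^{-K/\xi}$,
$$\sum_tD_t\lesssim\frac{\rho^2}{\gamma^2K}+\frac{\rho^2}{\xi K}\lesssim\xi^2\rho^2.\tag{8}$$

*Combining the two.* Let $\chi(a)=\sqrt{a^2+\xi^2\rho^2}$, so that $|\chi'|\le1$ and $\chi''\le1/(\xi\rho)$. Put $\Phi_t=\mathbb E_Y\,\chi(e_{Q_t}(Y)-e_P(Y))$. By Taylor's theorem,
$$\Phi_{t+1}-\Phi_t\le\mathbb E_Y\big[\chi'(e_{Q_t}-e_P)\,(e_{Q_{t+1}}-e_{Q_t})\big]+\frac{D_t}{2\xi\rho}.$$
The first terms form a martingale covered by (7), and the second terms are bounded by (8). Since $\Phi_0\le2\xi\rho$, we get $\Phi_T\lesssim\xi\rho$. The lemma follows from $|a|\le\chi(a)$. ∎

### D.2 Proof of Proposition 2

Let $j(i)$ be the component that produced $Y^i$, and let $D^*_j=\{i:j(i)=j\}$. Write $\bar e_j=\min\{e_{P^j},\Lambda\}$.

**Pools from a single component.** Condition on the labels and fix a pool $G\subseteq D_j^*$. By Lemma 8, $\mathbb E_{Y\sim P^j}|\bar e_G(Y)-\bar e_j(Y)|\lesssim\xi\rho$, except with probability $O(n)e^{-K/\xi}$.

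Given the simulations in $G$, those in $D_j^*\setminus G$ are independent draws from $P^j$. Apply (M2) to them with $x=K/\xi$, and bound each term with $i\in G$ by $\Lambda$. This gives
$$\sum_{i\in D_j^*}|\bar e_G(Y^i)-\bar e_j(Y^i)|\lesssim\xi\rho N+\Lambda K/\xi\lesssim\xi\rho N.\tag{9}$$

There are at most $(eN/K)^K\le(2e\xi^{-9})^K$ pools, and $n\le e^K$. For small $\xi$, (9) therefore holds for all $j$ and all pools $G\subseteq D^*_j$ with probability at least $1-e^{-K}$. On this event the true partition passes Step 2, provided $c_1$ is large enough.

**Any partition that passes.** Let $D$ be a class of the chosen partition, and consider the cell $D\cap D_j^*$. If the cell contains a pool $G$, then Step 2 and (9) give
$$\sum_{i\in D\cap D_j^*}|\bar e_{G_D}(Y^i)-\bar e_j(Y^i)|\lesssim\xi\rho N .$$
Otherwise the cell has fewer than $K$ members. It then contributes at most $K\Lambda\le\xi\rho N$ both to the sum in Step 3 and to $\sum_i\bar e_{j(i)}(Y^i)$. There are at most $m^2$ cells, so the output is within $O(m^2\xi\rho)$ of
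$$X=\frac1N\sum_i\bar e_{j(i)}(Y^i).$$

**The average $X$.** Without conditioning on the labels, the terms of $X$ are i.i.d. in $[0,\Lambda]$. Resampling nodes from $P^j$ preserves $P^j$, so $\mathbb E_{P^j}\,e_{P^j}(Y)=\sigma(S;P^j)$. By Lemma 7, truncation lowers this mean by at most $\mathbb E\,e_{P^j}^2/\Lambda\lesssim\xi\rho$. Thus $|\mathbb EX-\sigma(S;P)|\lesssim\xi\rho$.

Each term has variance at most $\rho\Lambda$. By Bernstein's inequality, with probability at least $1-2e^{-K}$,
$$|X-\mathbb EX|\lesssim\sqrt{\rho\Lambda K/N}+\Lambda K/N\lesssim\xi\rho.\qquad∎$$

### D.3 Proof of Theorem 2

Let $\mathrm{OPT}_j$ be the optimum under $P^j$. Then $\alpha_j\mathrm{OPT}_j\le\mathrm{OPT}$.

**Building a list.** Let $N_0$ be the number of simulations that Algorithm 1 uses at accuracy $(\varepsilon/m)^2$ and confidence parameter $\delta/m$. Draw $N_1=\lceil2N_0/p\rceil$ simulations. For every partition of them into at most $m$ classes, each of size at least $N_0$, do the following:

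1. Run Steps 1 and 2 of Algorithm 1 on the first $N_0$ members of each class $j$. This gives a core $C_j$ and a model $\hat P^j$.
2. Let $\hat\alpha_j$ be the relative size of class $j$, and let $C=\bigcup_jC_j$. Then $|C|\le\varepsilon k$.
3. Add to the list a maximizer of $\sum_j\hat\alpha_j\sigma(S;\hat P^j)$ over $S\supseteq C$ with $|S|=k$.

The list has at most $m^{N_1}$ entries.

By a Chernoff bound, with probability $1-O(\delta)$ the true partition satisfies $|\hat\alpha_j-\alpha_j|\le\varepsilon\alpha_j$ for all $j$. It is then among the partitions tried. Apply Proposition 1 to each of its classes, conditionally on the labels. With probability $1-O(\delta)$, for every $S\supseteq C$ with $|S|=k$, the objective in item 3 differs from $\sigma(S;P)$ by
$$\lesssim\sum_j\hat\alpha_j\frac\varepsilon m\mathrm{OPT}_j+\varepsilon\,\sigma(S;P)\lesssim\varepsilon\,\mathrm{OPT}.$$
Some such $S$ has value at least $(1-\varepsilon)\mathrm{OPT}$. So the list contains a $(1-O(\varepsilon))$-optimal set.

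**Choosing from the list.** Set $\xi=\varepsilon p/m^2$ and $K=\lceil\xi^{-8}+N_1\log m+8\ell\rceil$. Draw $\lceil\xi^{-9}\rceil K$ fresh simulations. On these, run Algorithm 2 for every listed set $S$ and every $\rho\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$.

Let $\rho^*=\max_j\mathrm{OPT}_j$, so that $1/n\le\rho^*\le\min\{1,\mathrm{OPT}/p\}$. By Proposition 2 and a union bound, with probability $1-O(\delta)$ every run with $\rho\ge\rho^*$ gives an interval of radius $O(m^2\xi\rho)$ that contains $\sigma(S;P)$.

We select the scale by Lepski's rule. For each $S$, intersect its intervals in order of decreasing $\rho$ for as long as the intersection is nonempty. Take any point of the last nonempty intersection. This point lies in the interval of a scale $\rho\in[\rho^*,2\rho^*]$, so its error is $\lesssim m^2\xi\rho^*\le\varepsilon\,\mathrm{OPT}$.

The listed set with the largest estimate is therefore $(1-O(\varepsilon))$-optimal. Since $m\le1/p$, the total number of simulations is
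$$N_1+\lceil\xi^{-9}\rceil K=(\varepsilon p)^{-O(1)}\log(n/\delta).\qquad∎$$
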